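# The Price of Model Ambiguity in Robust Optimistic Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many simulations are needed to plan robustly, in open loop, against $M$ deterministic models with $K$ actions, discount $\gamma$ and near-optimal branching factor $\kappa>1$. The planner of Leurent et al. (2019) has a cost proportional to $M$. We prove that this factor is unavoidable for their simple regret, for planners that return a single plan, and for planners that search deterministically. It can be avoided when both the search and the plan are randomized, and performance is the expected return in the worst model. If $K\gamma>1$ and the target error is small, the factor $M$ then becomes $M^{1-\log\kappa/\log K}$, with upper and lower bounds that match up to constants. For all other discounts and budgets, our regret bounds match up to a factor $O(\log^5M)$. For $\kappa=K$ and at least $M$ calls per model, we also obtain the minimax rate against the best randomized plan, up to logarithms.

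## 1 Introduction

Model-based control selects actions by simulating their consequences. Suppose that the dynamics lie in a finite *ambiguity set* of deterministic models $T_1,\dots,T_M$, with a common initial state and a reward function $r$ valued in $[0,1]$. A *plan* is an infinite sequence of actions $x=x_1x_2\cdots$. Its return in model $m$ and the robust value are

$$R^m(x)=\sum_{t\ge0}\gamma^t r(s_t,x_{t+1}),\qquad v^r=\max_x\min_m R^m(x),\tag{1}$$

where $s_{t+1}=T_m(s_t,x_{t+1})$ and $\gamma\in(0,1)$.

Leurent et al. (2019) extend the optimistic planner of Hren and Munos (2008) to this objective. With $nM$ calls to the models, their algorithm has simple regret

$$O(n^{-\alpha_\kappa}),\qquad \alpha_\kappa=\frac{\log 1/\gamma}{\log\kappa},\tag{2}$$

where $\kappa\le K$ is the branching factor of the near-optimal nodes. Every node is simulated in every model, so ambiguity multiplies the cost by $M$, as Leurent et al. (2020) point out. This matters in their driving application, where enumerating the routes of the other vehicles makes $M$ exponential in the number of vehicles. To our knowledge, (2) is still the best bound for this problem, and its dependence on $M$ has not been examined.

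Minimax rates for a single model were studied by Hren and Munos (2008) and, with noisy rewards, by Bubeck and Munos (2010). Recent robust planners with finite-sample guarantees rely on robust Bellman backups (e.g. Shazman et al., 2025), which are not valid for (1). Sharma et al. (2019) compute randomized policies for finitely many models and prove asymptotic convergence. Maximin identification in bandits treats noisy trees of depth two and returns a single action (Garivier et al., 2016; Li et al., 2026). In matrix games, Grigoriadis and Khachiyan (1995) showed that randomized algorithms can read far fewer entries than deterministic ones; see also Koufogiannakis and Young (2014). Applied directly to the truncated tree, their method uses $\tilde O((\varepsilon^{-1/\alpha_K}+M)\varepsilon^{-2})$ calls for error $\varepsilon$, which is worse than (2) as $\varepsilon\to0$.

We make three contributions. In Section 2, we show that (2) is optimal, including the factor $M$, and we bound what randomized plans could gain. In Section 3, we give a planner that achieves this gain, up to constants when $K\gamma>1$ and $n\ge M$, and up to powers of $\log M$ otherwise. In Section 4, we compete with the best randomized plan, for $\kappa=K$ and $n\ge M$. Table 1 collects the rates.

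## 2 Lower bounds

**Assumption 1 (Access).** The action set $\mathcal A=\{a_1,\dots,a_K\}$ has $K\ge2$ elements, and $M\ge2$. A *call* submits $(m,s,a)$ and receives $T_m(s,a)$ and $r(s,a)$. A planner knows $K,\gamma,M$ and an integer $n\ge1$. It makes at most $nM$ adaptive, possibly random, calls and returns a *lottery* $\hat p$, that is, a distribution over plans. A plan $\hat x\sim\hat p$ is then drawn once and followed.

Our planners only query states that they have already reached in the same model. Our lower bounds allow arbitrary calls.

**Definition.** Nodes of the look-ahead tree are words over $\mathcal A$, and $x|d$ is the prefix of $x$ of length $d$. Let $\Delta_d=\gamma^d/(1-\gamma)$. For a node $i$ of depth $d$:

- $u_i^m$ is the discounted sum of the first $d$ rewards in model $m$, and $u_i^r=\min_m u_i^m$;
- $b_i^m=u_i^m+\Delta_d$, so that $u_i^m\le R^m(x)\le b_i^m$ whenever $x|d=i$;
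- $v_i^r$ is the maximum of $\min_mR^m(x)$ over plans with $x|d=i$.

**Assumption 2 (Near-optimal nodes).** Fix $\kappa\in(1,K]$ and $c\ge K^2$. For every $d\ge0$, at most $c\kappa^d$ nodes of depth $d$ satisfy $v_i^r\ge v^r-\Delta_d$.

We denote this class of instances by $\mathcal P$. For $\kappa=K$ it contains every instance. This is the condition used in the proof of (2). Leurent et al. (2019) state their assumption for every tolerance $\epsilon>0$, which read literally forces $\kappa=K$, but they only apply it at $\epsilon=\Delta_d$. Throughout, hidden constants depend on $K,\gamma,\kappa,c$, and never on $n$ or $M$.

**Definition.** Write $R^m(p)=\mathbb E_{x\sim p}R^m(x)$. The **simple regret**, which is the quantity bounded in (2), and the **policy regret** are

$$\mathcal R_n^{\rm s}=\mathbb E\big[v^r-v^r_{\hat x_1}\big],\qquad \mathcal R_n=\mathbb E\big[v^r-\min_mR^m(\hat p)\big].$$

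**Remark 1 (On the ordering of min and expectation).** In the simple regret, the worst model may depend on the action that was drawn. In the policy regret, it depends only on the lottery. The latter suffices to guarantee an expected return on the true system, whose dynamics do not depend on the draw.

**Theorem 1 (Lower bounds).** Let $\varepsilon_n=(12Kn)^{-\alpha_\kappa}/(4(1-\gamma))$. The following hold for all $n\ge1$ and $M\ge2$.

(a) For every planner, there is an instance in $\mathcal P$ on which

$$\mathcal R_n^{\rm s}\ge\varepsilon_n\qquad\text{and}\qquad \mathcal R_n\ge\varepsilon_n\max\Big\{\gamma M^{-\alpha_K},\ \frac1M,\ \frac1{12Kn}\Big\}.$$

(b) If the planner always returns a single plan, or if it chooses its calls deterministically, there is an instance in $\mathcal P$ on which $\mathcal R_n\ge\varepsilon_n$.

*Proof.* We hide the optimal plan below one of about $n$ nodes. Each of the others crashes in one unknown model. To reject such a node, the planner must either find that model or search about $M$ descendants. Details are in Appendix A.1. ∎

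The other models show a full $K$-ary tree below these nodes. This is why the exponent of $M$ involves $K$, while that of $n$ involves $\kappa$.

## 3 Randomized elimination

Our planner has two phases. The first prunes the tree using all models, down to some depth $h$. The second looks $g$ levels deeper. It simulates only a small random pool of nodes in all models, and uses this pool to decide which models to apply to the other nodes, and to what depth.

**Definition.** A **test** is a pair $\tau=(m,j)$ of a model and a *height* $j\in\{0,\dots,g-1\}$. Its score on a node $x$ of depth $h+g$ is

$$b_\tau(x)=b^m_{x|(h+g-j)}.$$

Tests of greater height are less precise. They are also cheaper, because many nodes share the relevant prefix.

For $g\ge1$, define

$$\ell=\Big\lceil\frac{2g^2\gamma^{-g}}{1-\gamma}\Big\rceil,\qquad E=1+\big\lfloor\log_{4/3}(nK^g)\big\rfloor,$$

$$P=\big\lceil4\ell\log(Mg+1)+4\log(E\gamma^{-g})\big\rceil,\qquad k_j=\Big\lceil\frac{P\gamma^j}{(j+1)^2}\Big\rceil,$$

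$$\Gamma(g)=2EPMg+24nK^{g+1}\sum_{j<g}\frac{(j+1)^3}{(K\gamma)^j}.\tag{3}$$

The planner uses the largest $g\ge1$ with $\Gamma(g)\le nM/2$. If there is none, it stops after the first phase and returns any node of $S_h$. Nodes are completed into plans by repeating $a_1$, and pools are counted with multiplicity.

---

**Algorithm 1: Randomized Robust Elimination**

*Pruning.* Set $h=0$ and $S_0=\{\emptyset\}$. While $\sum_{d\le h}|S_d|\le n/(2K)$:

1. Simulate all children of $S_h$ in all models.
2. Set $S_{h+1}=\{i\in S_h\mathcal A:\ u_i^r+\Delta_{h+1}\ge\max_{i'\in S_h\mathcal A}u_{i'}^r\}$, and increment $h$.

*Refinement.* Set $X=S_h\mathcal A^g$ and $\lambda=-\infty$. While $X$ is nonempty, perform one *epoch*:

1. Draw a pool $Q$ of $2P$ independent uniform elements of $X$, and simulate them in all models. Set $\Lambda=\emptyset$.
2. While $|Q|>P$:
   - For each test $\tau=(m,j)$, let $\lambda_\tau$ be the $k_j$-th smallest value of $b_\tau$ on $Q$.
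   - Select a test $\tau$ minimizing $\lambda_\tau$, and add it to $\Lambda$.
   - If $\lambda_\tau>\lambda$, record $\lambda\leftarrow\lambda_\tau$ and $\hat Q\leftarrow Q$.
   - Delete from $Q$ every $x$ with $b_\tau(x)\le\lambda_\tau$.
3. Evaluate the tests of $\Lambda$ on $X$. Delete from $X$ every $x$ with $\min_{\tau\in\Lambda}b_\tau(x)\le\lambda$.
4. If less than a quarter of $X$ was deleted, *abort* and return any node of $S_h$.

Return the uniform lottery on $\hat Q$.

---

The algorithm does not need $\kappa$, $c$ or $v^r$. It deliberately eliminates every candidate, including the optimal one. Once that has happened, the recorded level $\lambda$ is at least $v^r$.

**Lemma 1 (Pruning).** The first phase makes at most $nM/2$ calls. The set $S_h$ has at most $n$ elements and contains a prefix of an optimal plan. Each $i\in S_h$ satisfies $u_i^r\ge v^r-2\Delta_h$. On $\mathcal P$, we have $\Delta_h=O(n^{-\alpha_\kappa})$.

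*Proof.* This is the counting argument of optimistic planning, applied level by level. See Appendix A.2. ∎

**Definition.** The **shortfall** of a lottery is $\operatorname{sh}(p)=\max_m\mathbb E_{x\sim p}\,(v^r-R^m(x))_+$.

The shortfall dominates $v^r-\min_mR^m(p)$, and it does not let high returns compensate for low ones.

**Lemma 2 (Refinement).** The second phase makes at most $\Gamma(g)$ calls, and

$$\mathbb E\operatorname{sh}(\hat p)\le(3+4/\gamma)\,\Delta_{h+g}.$$

*Proof.* A short list of tests that removes half of the pool is likely to remove a quarter of $X$. In the recorded pool, few nodes score below $v^r$ on any given test. See Appendix A.3. ∎

**Theorem 2 (Regret bound).** For all $n\ge1$, $M\ge2$ and every instance in $\mathcal P$, Algorithm 1 makes at most $nM$ calls and satisfies

$$\mathcal R_n\le\mathbb E\operatorname{sh}(\hat p)=O\left(n^{-\alpha_\kappa}\Big(M^{-\alpha_K}+\frac{\log^5M}{\min(n,M)}\Big)\right).$$

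Moreover, every plan $x$ that it can output satisfies $\min_mR^m(x)\ge v^r-O(n^{-\alpha_\kappa})$.

*Proof.* We estimate the depth $g$ allowed by (3) and apply both lemmas. See Appendix A.4. ∎

By the last assertion, the guarantee (2) is preserved whatever the outcome of the random draws.

**Corollary 1 (Price of ambiguity).** If $K\gamma>1$ and $n\ge M$, the minimax policy regret over $\mathcal P$ is $\Theta(n^{-\alpha_\kappa}M^{-\alpha_K})$. Hence, if $K\gamma>1$ and $\varepsilon$ is small enough in terms of $M$, the number of calls needed for policy regret $\varepsilon$ is

$$\Theta\big(M^{1-\log\kappa/\log K}\,\varepsilon^{-1/\alpha_\kappa}\big).$$

For the planners of Theorem 1(b), it is $\Theta(M\varepsilon^{-1/\alpha_\kappa})$.

*Proof.* Since $\alpha_K<1$, we have $\log^5M/M=O(M^{-\alpha_K})$, so Theorems 1(a) and 2 match. Solve for $nM$ using $\alpha_K/\alpha_\kappa=\log\kappa/\log K$. The pruning phase alone matches Theorem 1(b). ∎

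In particular, when $\kappa=K$ and $K\gamma>1$, the order of the cost at small errors does not depend on the number of models.

## 4 Mixed benchmark

A lottery can do better than $v^r$. We therefore also consider

$$v^{\rm mix}=\sup_p\min_mR^m(p),\qquad \mathcal R_n^{\rm mix}=\mathbb E\big[v^{\rm mix}-\min_mR^m(\hat p)\big].$$

Assumption 2 concerns single plans, so we drop it here.

**Theorem 3 (Mixed regret).** Let $n\ge M\ge2$ and $\varphi=n^{-\alpha_K}M^{-\min(\alpha_K,1/2)}$. The minimax value of $\mathcal R_n^{\rm mix}$ over all instances is $O(\varphi\log^3n)$ and $\Omega(\varphi\log^{-4\alpha_K}n)$.

*Proof.* The upper bound solves a matrix game in which the top of the tree is known and deeper levels are sampled less and less often. The lower bound uses a Hadamard matrix to force any good lottery to contain many hidden plans. See Appendix A.5. ∎

**Table 1:** Minimax rates with $nM$ calls, for $n\ge M$ and $\kappa>1$.

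| Regret | Planner | Condition | Rate | Tight up to |
|---|---|---|---|---|
| Simple | Any | None | $n^{-\alpha_\kappa}$ | constants |
| Policy | Single plan, or deterministic calls | None | $n^{-\alpha_\kappa}$ | constants |
| Policy | Any | $K\gamma>1$ | $n^{-\alpha_\kappa}M^{-\alpha_K}$ | constants |
| Policy | Any | $K\gamma\le1$ | $n^{-\alpha_\kappa}M^{-1}$ | $\log^5M$ |
| Mixed | Any | $\kappa=K$ | $n^{-\alpha_K}M^{-\min(\alpha_K,1/2)}$ | powers of $\log n$ |

## 5 Conclusion

For $\kappa>1$, the bound of deterministic robust optimistic planning is optimal for its own criterion, in both the budget and the number of models. The guarantee on expected return can nevertheless be improved by a power of $M$, which we have identified. This requires randomizing both the search and the plan. Logarithmic gaps remain when $K\gamma\le1$, for small budgets, and for the mixed benchmark. Our bounds count model calls rather than arithmetic operations, and they concern a plan that is followed once drawn. We make no claim about replanning at every step.

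# Supplementary material

## A Detailed proofs

### A.1 Theorem 1

Giving each bad node a single hidden witness is a classical device for AND–OR trees (Saks and Wigderson, 1986). The adversary in part (b) is in the spirit of Grigoriadis and Khachiyan (1995).

**Obstacle instances.** The states are the finite words and an absorbing state $\bot$. The initial state is the empty word. The reward is $0$ at $\bot$ and $1$ elsewhere. Model $m$ has a set $C_m$ of nonempty words, its *obstacles*. We set $T_m(i,a)=\bot$ if $ia\in C_m$, and $T_m(i,a)=ia$ otherwise.

A call thus reveals at most whether one word belongs to one set $C_m$. A plan that first meets an obstacle at depth $t$ has return $\Delta_0-\Delta_t$, and we say that it *loses* $\Delta_t$.

Call a node *safe* if none of its prefixes, including itself, is an obstacle in any model. Suppose that some plan has only safe prefixes, and that there are at most $K\kappa^d$ safe nodes at each depth $d$. Then $v^r=\Delta_0$. A node of depth $d\ge1$ with $v_i^r\ge v^r-\Delta_d$ must have a safe parent, so there are at most $K^2\kappa^{d-1}$ such nodes. The instance therefore belongs to $\mathcal P$.

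**Skeleton.** Let $\sigma=\log\kappa/\log K$. Call position $t\ge1$ *free* if $\lceil\sigma t\rceil>\lceil\sigma(t-1)\rceil$. Position $1$ is free. Let $W_d$ be the set of words of length $d$ that have the letter $a_1$ at all non-free positions. Then

$$\kappa^d\le|W_d|=K^{\lceil\sigma d\rceil}\le K\kappa^d.$$

Let $h$ be the least depth with $L:=|W_h|\ge12n$. Then $L\le12Kn$ and $\gamma^h\ge L^{-\alpha_\kappa}$, so $\Delta_h/4\ge\varepsilon_n$. In all instances of this subsection, the words of length $d\le h$ outside $W_d$ are obstacles in every model.

**Part (a).** Let $g=\lceil\log_KM\rceil$. Draw independently and uniformly a model $\mu(i)$ for each $i\in W_h$, a node $I\in W_h$, and a word $y\in\mathcal A^g$. Put $x^*=Iya_1a_1\cdots$. We define two instances.

- In the *null instance*, each $i\in W_h$ is an obstacle in model $\mu(i)$, and all words of length at least $h+g$ are obstacles in every model.
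- The *true instance* is obtained from the null one by two changes. All prefixes of $x^*$ are removed from every $C_m$. Every extension of $I$ that is not a prefix of $x^*$ is added to $C_{\mu(I)}$.

In the true instance, the safe nodes at depth $d<h$ are those of $W_d$, and the only safe node at depth $d\ge h$ is $x^*|d$. It thus belongs to $\mathcal P$.

Run the planner on both instances with the same random choices, including the final draw. The null run is independent of $(I,y)$. Say that a call is *below* a node if the word that it examines has that node as a prefix. The two runs agree unless the null run makes

1. a call below $I$ in model $\mu(I)$, or
2. a call below $Iy$ in any model.

The second event has probability at most $nM/(LK^g)\le1/12$.

For the first event, call $i\in W_h$ *exposed* if the null run makes a call below $i$ in model $\mu(i)$. Let $N_i$ be the number of its calls below $i$. Fix the random choices and all $\mu(i')$ with $i'\ne i$. Consider the reference run in which $i$ is an obstacle in no model, and let $m_1,\dots,m_q$ be the distinct models that it calls below $i$, in order.

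If $\mu(i)=m_k$, the null run follows the reference run up to its first call below $i$ in model $m_k$. Then $i$ is exposed and $N_i\ge k$. If $\mu(i)$ is not in the list, the runs coincide, $i$ is not exposed, and $N_i\ge q$. Conditionally, therefore,

$$\mathbb P(i\text{ exposed})=\frac qM,\qquad \mathbb EN_i\ge\frac{q(q+1)/2+(M-q)q}{M}\ge\frac q2.$$

The expected number of exposed nodes is thus at most $\frac2M\sum_i\mathbb EN_i\le2n$. The first event has probability at most $2n/L\le1/6$.

The first letter of $I$ is uniform, so the null run guesses it with probability $1/K\le1/2$. Hence, in the true run, the event $F=\{\hat x_1\ne x_1^*\}$ has probability at least $1-\frac1{12}-\frac16-\frac12=\frac14$. Fix a value of $(\mu,I,y)$ for which $\mathbb P(F)\ge1/4$.

Every plan with a wrong first letter loses at least $\Delta_h$ in some model of the set $\mu(W_h)$. This gives $\mathcal R_n^{\rm s}\ge\Delta_h/4$. That set has at most $\min(L,M)$ elements. Such a plan also loses at least $\Delta_{h+g}$ in every model. Since all losses are nonnegative,

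$$\mathcal R_n\ge\max_m\mathbb E\big[v^r-R^m(\hat x)\big]\ge\frac{\Delta_h}4\max\Big\{\gamma^g,\frac1{\min(L,M)}\Big\}.$$

We conclude with $\gamma^g\ge\gamma M^{-\alpha_K}$ and $L\le12Kn$.

**Part (b).** If the output is a single plan, then $\mathcal R_n\ge\mathcal R_n^{\rm s}$ and (a) applies.

Suppose instead that the calls are deterministic. Replacing the returned lottery by its mean cannot increase $\mathcal R_n$, so we may assume that it is a function of the answers. Make every word of length greater than $h$ that does not end in $a_1$ an obstacle in all models. Only the status of the words of $W_h$ remains to be chosen.

For each $i\in W_h$, answer "no obstacle" for the first $\lfloor M/2\rfloor$ distinct models in which $i$ is examined, and "obstacle" for later ones. At most $2n$ words receive the answer "obstacle". At least two words do not, and the lottery passes through one of these, $I$, with probability at most $1/2$.

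Make $I$ an obstacle in no model. Make every other $i\in W_h$ an obstacle in all models for which "no obstacle" was not answered. This instance is consistent with the answers, and it belongs to $\mathcal P$ by the criterion above. A plan that avoids $I$ loses at least $\Delta_h$ in at least half of the models. Averaging over the models gives $\mathcal R_n\ge\Delta_h/4$. ∎

### A.2 Lemma 1

The number of calls is $KM\sum_{d<h}|S_d|\le nM/2$. Also $|S_h|\le\max(1,n/2)\le n$.

Let $x^*$ be an optimal plan, which exists by compactness. For every node $i'$ of depth $d$,

$$u^r_{x^*|d}+\Delta_d\ge v^r\ge u^r_{i'}.$$

By induction, $x^*|d\in S_d$. Each $i\in S_d$ then satisfies $u_i^r\ge u^r_{x^*|d}-\Delta_d\ge v^r-2\Delta_d$.

Let $s$ be the least integer with $\gamma^s\le1/2$. For $d\ge s$, the ancestor at depth $d-s$ of any $i\in S_d$ has robust value at least $v^r-\Delta_{d-s}$. Assumption 2 gives $|S_d|\le cK^s\kappa^d$, and this bound is trivial for $d<s$. At termination,

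$$\frac n{2K}<\sum_{d\le h}|S_d|\le\frac{cK^s\kappa^{h+1}}{\kappa-1}.$$

Hence $\gamma^h=(\kappa^h)^{-\alpha_\kappa}=O(n^{-\alpha_\kappa})$. ∎

### A.3 Lemma 2

The use of a random pool follows Clarkson (1995), and the union bound below is an Occam argument (Blumer et al., 1987). Recording the best stage of a greedy deletion is borrowed from the degeneracy ordering of graphs (Matula and Beck, 1983).

**Number of tests.** Since $k_j\le P<|Q|$, the inner loop is well defined. A selected test of height $j$ deletes at least $k_j$ of the $2P$ pool elements. An epoch therefore selects at most

$$2P/k_j\le2(j+1)^2\gamma^{-j}\tag{4}$$

tests of height $j$. Summing over $j$ gives $|\Lambda|\le\ell$.

**Number of calls.** If epoch $e=0,1,\dots$ takes place, it starts with $1\le|X|\le(3/4)^enK^g$. There are thus at most $E$ epochs. The states at $S_h$ are known in all models, so the pools cost at most $2EPMg$ calls.

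Evaluating a test of height $j$ on $X$ takes one call for each distinct prefix of length $h+g-t$, for $j\le t<g$. In epoch $e$, there are at most $nK^g\min\{K^{-t},(3/4)^e\}$ prefixes of this length. Moreover,

$$\sum_{e\ge0}\min\{K^{-t},(3/4)^e\}\le(t\log_{4/3}K+5)K^{-t}\le3K(t+1)K^{-t},$$

and $\sum_{t\ge j}(t+1)K^{-t}\le4(j+1)K^{-j}$. One test of height $j$ in every epoch therefore costs at most $12nK^{g+1}(j+1)K^{-j}$ calls in total. Multiplying by (4) and summing over $j$ gives the second term of (3).

**Probability of aborting.** Condition on $X$ at the start of an epoch. Fix a nonempty set $\Lambda'$ of at most $\ell$ tests. The sets

$$\{x\in X:\ \min_{\tau\in\Lambda'}b_\tau(x)\le t\},\qquad t\in\mathbb R,$$

are nested. Let $Z_{\Lambda'}$ be the largest one with fewer than $|X|/4$ elements. It may be empty, and it does not depend on the pool. By Hoeffding's inequality, at least $P$ of the $2P$ draws fall in $Z_{\Lambda'}$ with probability at most $e^{-P/4}$.

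The inner loop deletes at least $P$ draws, and each of them satisfies $\min_{\tau\in\Lambda}b_\tau(x)\le\lambda$. If the epoch aborts, all these draws lie in $Z_\Lambda$. There are at most $(Mg+1)^\ell$ possible sets $\Lambda'$, so

$$\mathbb P(\text{abort})\le E(Mg+1)^\ell e^{-P/4}\le\gamma^g.$$

By Lemma 1, aborting contributes at most $2\Delta_h\gamma^g=2\Delta_{h+g}$ to the expected shortfall.

**Quality of the recorded pool.** Suppose that the algorithm does not abort. Then $x^*|(h+g)$ is eventually deleted from $X$. All its scores are at least $v^r$, and $\lambda$ never decreases, so the final level satisfies $\lambda\ge v^r$.

When $\hat Q$ was recorded, we had $|\hat Q|>P$ and $\lambda_\tau\ge\lambda$ for every test $\tau$. For $\tau=(m,j)$, at most $k_j-1<P\gamma^j/(j+1)^2$ elements of $\hat Q$ therefore score below $v^r$. All other elements give plans with $R^m\ge v^r-\Delta_{h+g-j}$.

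Fix $m$ and let $Y=(v^r-R^m(x))_+$ with $x\sim\hat p$. We have shown that

$$\hat p\,(Y>\Delta_{h+g-j})\le\frac{\gamma^j}{(j+1)^2},\qquad 0\le j<g.$$

Lemma 1 gives $Y\le2\Delta_h$, and hence

$$Y\le\Delta_{h+g}+\sum_{j<g}2\Delta_{h+g-j-1}\,\mathbf 1\{Y>\Delta_{h+g-j}\}.$$

Taking expectations yields

$$\mathbb E_{\hat p}Y\le\Delta_{h+g}\Big(1+\frac2\gamma\sum_{j\ge0}\frac1{(j+1)^2}\Big)\le(1+4/\gamma)\Delta_{h+g}.$$

This holds for every $m$. Adding the contribution of aborting proves the lemma. ∎

### A.4 Theorem 2

The budget follows from Lemmas 1 and 2. The last assertion follows from Lemma 1, because every output passes through $S_h$.

Consider any $g\ge1$ with $K^g\le M$. Then $g=O(\log M)$, $E=O(\log(nM))$ and $P=O(\gamma^{-g}\log^3(nM))$. The first term of (3) is thus $O(M\gamma^{-g}\log^5(nM))$.

If $K\gamma>1$, the sum in (3) is bounded, and the second term is $O(nK^g)$. Otherwise the sum is at most $g^4(K\gamma)^{-g}$, and the second term is $O(n\gamma^{-g}\log^4M)$.

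We also have $\log^5(nM)/n=O(\log^5M/\min(n,M))$. This is immediate for $n\le M$. For $n>M$, it follows from $\log(nM)\le2\log n$ and the fact that $t^{-1}\log^5t$ decreases for $t\ge e^5$. Altogether, for some constant $C_1$,

$$\Gamma(g)\le C_1nM\Big(\frac{K^g}M+\gamma^{-g}\frac{\log^5M}{\min(n,M)}\Big).\tag{5}$$

Let $\rho=M^{-\alpha_K}+\log^5M/\min(n,M)$. Choose $C_2\ge1$ with $C_1(C_2^{-1/\alpha_K}+C_2^{-1})\le1/2$, and let $g_0$ be the largest integer with $\gamma^{g_0}\ge C_2\rho$.

- If $g_0\ge1$, then $K^{g_0}=(\gamma^{g_0})^{-1/\alpha_K}\le C_2^{-1/\alpha_K}M$, and (5) gives $\Gamma(g_0)\le nM/2$. The algorithm thus uses some $g\ge g_0$, for which $\gamma^g<C_2\rho/\gamma$. By Lemma 2, the expected shortfall is $O(\rho\Delta_h)$.
- If $g_0\le0$, then $\rho>\gamma/C_2$. The shortfall is at most $2\Delta_h=O(\rho\Delta_h)$.

In both cases we conclude with $\Delta_h=O(n^{-\alpha_\kappa})$. ∎

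### A.5 Theorem 3

Write $\alpha=\alpha_K$ and $\bar\alpha=\min(\alpha,1/2)$.

#### Upper bound

We combine sampled exponential weights (Grigoriadis and Khachiyan, 1995; Freund and Schapire, 1999) with a randomly truncated estimator (Rhee and Glynn, 2015). We may assume $n\ge4$.

**The game.** Let $h$ be maximal with $K^h\le n/4$. Simulate the whole tree to depth $h$ in all models, using at most $nM/2$ calls. The *default lottery*, which is optimal for these truncated returns, has mixed regret at most $\Delta_h=O(n^{-\alpha})$.

For a large constant $C$, let $g$ be the largest integer with

$$\gamma^{-g/\bar\alpha}\le\frac M{C\log^2M}.\tag{6}$$

If $g<1$, then $M$ is bounded and the default lottery suffices. Otherwise, the left side of (6) equals $\max(K^g,\gamma^{-2g})$, and we have $g=O(\log M)$ and $\gamma^g=O(M^{-\bar\alpha}\log M)$.

For $x\in\mathcal A^{h+g}$, let $r_j(x,m)$ be the reward at time $h+j$ in model $m$. Write $G_{xm}=u_x^m/\Delta_h=U_{xm}+V_{xm}$, where

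$$U_{xm}=u^m_{x|h}/\Delta_h,\qquad V_{xm}=(1-\gamma)\sum_{j<g}\gamma^jr_j(x,m)\in[0,1].$$

The matrix $U$ is known. With $\operatorname{val}(G)=\max_p\min_m(G^\top p)_m$, we have $v^{\rm mix}\le\Delta_h\operatorname{val}(G)+\Delta_{h+g}$.

**The iteration.** Let $T=\lceil3\gamma^{-2g}\log(g\gamma^{-g})\rceil$ and $\eta=T^{-1/2}$. In round $t\le T$, choose distributions on the rows and columns such that

$$p_t\propto\exp\Big(\eta\sum_{s\le t}Uq_s-\eta\sum_{s<t}z_s\Big),\qquad q_t\propto\exp\Big(-\eta\sum_{s\le t}U^\top p_s-\eta\sum_{s<t}V_{x^s,\cdot}\Big).$$

Such a pair exists by Brouwer's theorem, and choosing it needs no calls. Draw independently a row $x^t\sim p_t$, a model $m_t\sim q_t$, and $J_t\in\{0,\dots,g-1\}$ with $\mathbb P(J_t\ge j)=\gamma^{2j}$ for $j<g$. Simulate $x^t$ in all models, and compute for all rows

$$z_t(x)=(1-\gamma)\sum_{j\le J_t}\gamma^{-j}\big(1-r_j(x,m_t)\big)\ge0.$$

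Given the past, $z_t(x)$ has mean $1-\gamma^g-(Vq_t)_x$. By Minkowski's inequality, its second moment is at most $g^2$. The output is $\bar p=\frac1T\sum_tp_t$.

**Error.** Suppose that $w_t\propto\exp(-\eta\sum_{s\le t}f_s-\eta\sum_{s<t}y_s)$ on a set of size $d$, with $y_s\ge0$. Then, for every distribution $w$,

$$\sum_t\langle w_t-w,f_t+y_t\rangle\le\frac{\log d}\eta+\frac\eta2\sum_t\langle w_t,y_t^2\rangle.\tag{7}$$

Indeed, the potential $\Phi_t=\log\sum_i\exp(-\eta\sum_{s\le t}(f_s+y_s)(i))$ has increments

$$\log\langle w_t,e^{-\eta y_t}\rangle-\log\langle w_t,e^{\eta f_t}\rangle\le-\eta\langle w_t,f_t+y_t\rangle+\frac{\eta^2}2\langle w_t,y_t^2\rangle,$$

while $\Phi_0=\log d$ and $\Phi_T\ge-\eta\sum_t\langle w,f_t+y_t\rangle$.

Apply (7) to the rows, with $f_t=-Uq_t$, $y_t=z_t$ and $w$ optimal for $G$. Taking expectations gives

$$\mathbb E\sum_tp_t^\top Gq_t\ge T\operatorname{val}(G)-\frac{\log K^{h+g}}\eta-\frac{\eta Tg^2}2.$$

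Apply (7) to the columns, with $f_t=U^\top p_t$, $y_t=V_{x^t,\cdot}$ and every point mass $w$. The Hoeffding–Azuma bound for a maximum of $M$ martingales gives

$$\mathbb E\max_m\sum_t\big(V_{x^tm}-(V^\top p_t)_m\big)\le\sqrt{T\log M}.$$

Therefore

$$\mathbb E\sum_tp_t^\top Gq_t\le T\,\mathbb E\min_m(G^\top\bar p)_m+\frac{\log M}\eta+\frac{\eta T}2+\sqrt{T\log M}.$$

Since $M\le n$, the row and column inequalities yield

$$\operatorname{val}(G)-\mathbb E\min_m(G^\top\bar p)_m=O(T^{-1/2}\log^2n)=O(\gamma^g\log^2n).$$

The mixed regret is thus $O(\Delta_{h+g}\log^2n)=O(\varphi\log^3n)$.

**Budget.** Draw all the $J_t$ in advance. If for some $j$ more than $2T\gamma^{2j}$ of them are at least $j$, return the default lottery. By Chernoff's bound, this has probability at most $ge^{-T\gamma^{2g}/3}\le\gamma^g$. The mixed regret of any lottery is nonnegative, so this modification adds at most $\Delta_{h+g}$.

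Otherwise, the number of calls in the iteration is at most

$$TMg+\sum_{j<g}2T\gamma^{2j}K^{h+j+1}=O\big(n\log^2M\cdot\max(\gamma^{-2g},K^g)\big).$$

By (6), this is at most $nM/2$ when $C$ is large enough.

#### Lower bound

We have $v^{\rm mix}\ge v^r$, so Theorem 1(a) with $\kappa=K$ settles the case $\alpha\le1/2$. Assume $\alpha>1/2$.

For a large absolute constant $C_0$, let $L=K^h$ be the least power of $K$ with $L\ge C_0n\xi^4$, where $\xi=2\log(8L)$. Then $L=O(n\log^4n)$. If $M<1728\,\xi$, then $M=O(\log n)$ and the term $1/M$ in Theorem 1(a) suffices. Otherwise, let $k$ be the largest power of $4$ with $3k\le M$. Then $k>M/12$ and $\theta:=\sqrt{\xi/k}\le1/12$.

**Construction.** We build a sign matrix $A$ with rows indexed by $\mathcal A^h$ and $M$ columns. In the obstacle format of Appendix A.1, let $C_m=\{i:A_{im}=-1\}$. A call reads at most one entry. A lottery that induces the distribution $p$ on the rows has mixed regret $\Delta_h/2$ times its *gap*, $\operatorname{val}(A)-\min_m(A^\top p)_m$.

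Let $H$ be the $k\times k$ Kronecker power of the $4\times4$ matrix with $-1$ on the diagonal and $+1$ elsewhere. Then $HH^\top=kI$, and each column sums to $\sqrt k$.

Split the rows into $k$ blocks, each of size at least $B=\lfloor L/k\rfloor\ge L/(2k)$. In each block, independently, declare one uniformly chosen row *good*. The columns of $A$ are as follows.

- There are $2k$ fixed columns. On them, each row of block $\nu$ equals row $\nu$ of $[H,-H]$.
- There are $k$ random columns. Given the good rows, their entries are independent signs, with mean $0$ in good rows and mean $-6\theta$ in the others.
- All remaining columns equal $+1$.

**A good lottery uses many good rows.** Consider the following event. Each row's average over the random columns exceeds its mean by at most $\theta$, and each random column's average over the good rows is at least $-\theta$. By Hoeffding's inequality, this event fails with probability at most $(L+k)e^{-k\theta^2/2}\le1/4$.

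On this event, the uniform distribution on the good rows shows that $\operatorname{val}(A)\ge-\theta$. Suppose that $p$ has gap at most $\theta$, so that all its payoffs are at least $-2\theta$. Let $w_\nu$ be its mass on block $\nu$. Let $\pi_\nu$ be the conditional probability of the good row within that block, taking the uniform conditional law if $w_\nu=0$.

The fixed columns give $\|w\|_2=\|H^\top w\|_2/\sqrt k\le2\theta$. Averaging over the random columns gives $-2\theta\le\theta-6\theta(1-\sum_\nu w_\nu\pi_\nu)$, that is, $\sum_\nu w_\nu\pi_\nu\ge1/2$. By Cauchy–Schwarz,

$$\sum_\nu\pi_\nu\ge\sum_\nu\pi_\nu^2\ge\frac1{16\theta^2}=\frac k{16\xi}.\tag{8}$$

**The planner finds few good rows.** Let $t=\lceil192\,\xi nM/k\rceil=O(\xi n)$. At most $k/(192\xi)$ blocks receive more than $t$ reads.

Fix a block $\nu$. Modify the planner so that it stops and returns the uniform lottery instead of making a $(t+1)$-th read in this block. Let $\mathbb P_i$ be the law of its run when the good row of the block is $i$. Let $\mathbb P_0$ be the law when the block has no good row.

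The divergence of a sign with mean $-6\theta$ from a fair sign is at most $36\theta^2$. By the chain rule,

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le36\theta^2\,\mathbb E_0[\text{number of reads in row }i].$$

These divergences sum to at most $36\theta^2t$ over the block. Under $\mathbb P_0$, the conditional probabilities assigned to the rows of the block sum to one. Averaging over $i$ and applying the inequalities of Pinsker and Jensen, the modified planner satisfies

$$\mathbb E\pi_\nu\le\frac1B+6\theta\sqrt{t/B}.$$

The first term is at most $n/L$, since $2k\le M\le n$. The second is at most $6\sqrt{2\xi t/L}=O(\xi\sqrt{n/L})$. For $C_0$ large enough, each is at most $1/(192\xi)$.

The original planner agrees with the modified one unless block $\nu$ receives more than $t$ reads. Summing over the blocks gives

$$\mathbb E\sum_\nu\pi_\nu\le\frac{3k}{192\xi}=\frac k{64\xi}.$$

By Markov's inequality, (8) holds with probability at most $1/4$. The gap therefore exceeds $\theta$ with probability at least $1/2$. Gaps are nonnegative, so some instance has

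$$\mathcal R_n^{\rm mix}\ge\frac{\theta\Delta_h}4\ge\frac{L^{-\alpha}}{4\sqrt M}=\Omega\big(n^{-\alpha}M^{-1/2}\log^{-4\alpha}n\big).\qquad∎$$
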